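# On the Sample Complexity of Planning Over a Learned Queue with Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a transition matrix is a known function of a few parameters, one can estimate them and plan over the resulting model. Guarantees for this method usually pass through the error of the estimated value function, so they deteriorate with the planning horizon. We ask whether the policy deteriorates too, for a queue with $G$ heterogeneous servers and unknown rates, and show that it does not. After $O(G^2\epsilon^{-2}\log(1/\delta))$ arrivals, and as many completions per server, every optimal policy of the learned model costs at most $1+\epsilon$ times the optimum, with probability $1-\delta$. The bound is uniform over the discount factor, the initial state and the rates, including critical load and overload. We prove that no learner has a better uniform bound, up to a constant. In contrast, estimating the optimal cost within a factor of two can require a number of samples linear in the horizon.

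## I. INTRODUCTION

Shen et al. [1] study planning in Markov decision processes (MDPs) whose transitions are known functions of unknown structural parameters. Their main example is a discrete-time queue with $G$ servers of different speeds, which has only $G+1$ parameters. They bound the error of the learned Q function, and the resulting sample size is of order $\beta^4$ in the horizon $\beta=1/(1-\gamma)$.

Some growth with $\beta$ is unavoidable for value estimation. Near critical load, a small error in the arrival rate can make a stable queue look unstable. A controller, however, only needs to decide when a slow server is worth using. This leads to our question: *how many samples does the policy of the learned queue need, and must that number grow with the horizon or the load?*

We show that the worst case over all horizons and loads is

$$n=\Theta\Big(\frac{G^2}{\epsilon^2}\log\frac1\delta\Big)$$

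events per parameter, for relative accuracy $\epsilon$ and confidence $1-\delta$. Unmodified planning over the learned model attains this bound (Theorem 4.8 and Corollary 4.10). No learner improves on it, even one that knows the service rates (Theorem 5.2).

### Related Work

Without structure, the minimax sample complexity of discounted MDPs is cubic in $\beta$ [2], and it is now known up to constants [3]. For Markov chains with known recursions, Fan and Glynn [4] develop the asymptotic theory of plug-in estimation of performance measures. They do not consider control.

With known rates, our model is the slow-server problem. Threshold policies are optimal for two servers [5], while proposed proofs for more servers were found to be incomplete [6]. The case of one fast and two identical slow servers was settled recently [7]. Jali et al. [8] analyze an actor-critic method for this problem. They prove convergence to a stationary point, and approximate optimality for two servers.

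The closest statistical result is due to Atar and Shwartz [9]. They show that very little service-time data suffices for asymptotically optimal routing in the Halfin–Whitt many-server limit. Finite-time learning bounds for queues typically depend on the inverse traffic slack [10]. In pricing and capacity sizing, estimating and then optimizing is known to be fragile in heavy traffic [11].

Our results go beyond these works in two respects.

(1) The guarantee is non-asymptotic, compares with the exact optimal policy for any $G$, and is sharp in $G$, $\epsilon$ and $\delta$. It involves neither the horizon nor a stability margin.

(2) The proof needs neither threshold optimality nor convexity of the value function. Its main step shows that the marginal cost of a job equals that in a pooled queue, up to the length of $O(G)$ pooled busy periods (Lemma 4.5).

Several tools are borrowed. Comparison with a pooled queue is standard in heavy-traffic analysis [12]. Comparing two models through gradient bounds on a value function follows the generator approach of [13]. The barrier in Lemma 4.3 is a discrete form of the nondegeneracy argument for obstacle problems [14].

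## II. PRELIMINARIES

**Notations:** The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $a^+=\max\{a,0\}$.

We use the queue of [1, Section V] with an unlimited buffer. A state $s=(q,b)$ consists of the number $q$ of waiting jobs and the set $b\subseteq\{1,\dots,G\}$ of busy servers. The cost per step is $x=x(s)=q+|b|$. The state $s+e_0$ has one more waiting job, and $s+e_i$ has one more job on the idle server $i$.

An action moves some waiting jobs to idle servers, where they stay until completion. Let $Y(s)$ be the set of states obtainable in this way, including $s$. After $y\in Y(s)$ is chosen, independent coins $\xi_i\sim\mathrm{Bern}(\mu_i)$, $0\le i\le G$, determine the next state $y'$. Each busy server $i$ with $\xi_i=1$ completes its job, and $\xi_0$ jobs join the queue.

We say that server $i$ *ticks* if $\xi_i=1$. The tick is *wasted* if the server is idle. Put

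$$\lambda=\mu_0,\qquad M=\sum_{i\ge1}\mu_i,\qquad \Delta=M-\lambda,\qquad \zeta=\xi_0-\sum_{i\ge1}\xi_i .$$

Then $x(y')=x(y)+\zeta+I$, where $I$ is the number of wasted ticks. We write $PF(y)=\mathbb EF(y')$.

Let $V^\pi(s)=\mathbb E\sum_t\gamma^tx_t$ and $V=\min_\pi V^\pi$. The Bellman equation reads

$$V(s)=\min_{y\in Y(s)}Q(y),\qquad Q(y)=x(y)+\gamma PV(y).$$

A minimizer $y$ is *optimal at* $s$. A state $y$ is *settled* if $V(y)=Q(y)$. For $y\in Y(s)$ we have $Y(y)\subseteq Y(s)$, so $V(s)\le V(y)\le Q(y)$. In particular, an optimal $y$ is settled.

Given an initial state $s_0$, write $\langle f\rangle_\pi=(1-\gamma)\mathbb E\sum_t\gamma^tf_t$ for a discounted average under $\pi$, and let $J^\pi=\langle x\rangle_\pi=(1-\gamma)V^\pi(s_0)$. For any $F$ of at most linear growth, telescoping gives

$$J^\pi=(1-\gamma)F(s_0)+\big\langle x+\gamma PF(y)-F(s)\big\rangle_\pi. \tag{1}$$

## III. PROBLEM FORMULATION

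The vector $\boldsymbol\mu=(\mu_0,\dots,\mu_G)$ is unknown. The following assumption is in force throughout. It does not require $\lambda<M$.

**Assumption 3.1.** We have $\gamma\in[1/2,1)$ and $0<\mu_i\le0.9$ for all $i$.

The learner observes $n$ interarrival times and $n$ service times of each server. Let $\Sigma_i$ be the sum of the $n$ durations for parameter $i$. Successive observed tosses of a coin are i.i.d., so the law of $\Sigma_i$ does not depend on the exploration policy that collected them. Set

$$\hat\mu_i=\min\{n/\Sigma_i,\ 0.9\}.$$

Hats denote quantities in the model $\hat{\boldsymbol\mu}$, and $\hat\pi$ is any optimal stationary policy of that model. The cost $V^{\hat\pi}$ is evaluated in the true model. A policy is *$\epsilon$-optimal* if $V^\pi(s)\le(1+\epsilon)V(s)$ for every $s$.

We measure the estimation error by

$$\mathcal E=G\eta_0+\sum_{i=1}^G\Big(1+\frac{G\mu_i}{M}\Big)\eta_i,\qquad \eta_i=\Big|\frac{\hat\mu_i}{\mu_i}-1\Big|.$$

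The weights in $\mathcal E$ are at least one and sum to $3G$.

## IV. MARGINAL COSTS AND POLICY ERROR ANALYSIS

### A. The pooled queue

The pooled queue is $X_{t+1}=(X_t+\zeta_t)^+$. Let $U(j)=\mathbb E\sum_t\gamma^tX_t$ for $X_0=j^+$. Drive both systems with the same coins, from $X_0=x_0$. By induction, $x_t\ge X_t$ for every policy, and $x_t\le X_t+G$ for a policy that assigns as many jobs as possible. Hence

$$U(x(s))\le V(s)\le U(x(s))+G\beta. \tag{2}$$

Let $\sigma_j$ be the first time that the walk with steps $\zeta$, started at $j$, is nonpositive. Define

$$\phi(j)=\mathbb E\sum_{t<\sigma_j}\gamma^t,\qquad\kappa=\phi(1).$$

Thus $\kappa$ is the discounted length of a pooled busy period. The function $\phi$ vanishes for $j\le0$, is nondecreasing, and is at most $\beta$. By the strong Markov property it is subadditive, hence $\kappa$-Lipschitz. Coupling adjacent initial levels and conditioning on the first step give, respectively,

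$$U(j)-U(j-1)=\phi(j)\quad(j\in\mathbb Z),\qquad \phi(j)=1+\gamma\mathbb E\phi(j+\zeta)\quad(j\ge1). \tag{3}$$

For an integer $R\ge0$, put $F_R(s)=U(x(s)-R)$. Then

$$x+\gamma PF_R(y)-F_R(y)\le R+\gamma\sum_{i\notin b(y)}\mu_i\,\phi(x+1-R). \tag{4}$$

Indeed, for $x<R$ the left side is $x-(1-\gamma)U(0)$. For $x\ge R$ it equals $R+\gamma\mathbb E[U(x-R+\zeta+I)-U(x-R+\zeta)]$, and we use (3) with $\zeta+I\le1$.

The difficult regime is $M\le3\lambda$. There, $\rho:=\prod_{i\ge1}(1-\mu_i)\ge e^{-3M}\ge c$ and $\mathbb E\zeta^2\le C\lambda$. For integers $d\ge1$, define $r(d)=(2d\Delta^++\mathbb E\zeta^2)/d^2$. For every $a\le d$,

$$\mathbb E\big((a-\zeta)^+\big)^2\le\mathbb E(a^+-\zeta)^2\le(a^+)^2+d^2r(d). \tag{5}$$

**Lemma 4.1.** *If $M\le3\lambda$, the following hold.*

*(a) $(1-\gamma)U(0)=\gamma\lambda\rho\kappa$. Moreover, $\langle\mathbf 1\{x\le T\}\rangle_\pi\le C(T+1)/(\lambda\kappa)$ for all $\pi$, $s_0$ and $T\ge0$.*

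*(b) $\Delta\kappa\le C$ and $\phi(d)\ge c\min\{\beta,d\kappa\}$.*

*(c) $1/\phi(d)\le1/\beta+r(d)$.*

*(d) $\hat\kappa\le\kappa(1+\hat\kappa\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1)$.*

*Proof.* (a) Since $\mathbb P(\zeta=1)=\lambda\rho$, we have $U(0)=\gamma(U(0)+\lambda\rho\kappa)$. Started at zero, $X_t$ has the law of the running maximum of the walk. Upward steps equal one, so this maximum at an independent geometric time is geometric. Its mean is $(1-\gamma)U(0)$, and each of its atoms is at most the inverse of that mean. Now use $x_t\ge X_t$.

(b) In each step, reveal $\xi_0$ and then the server coins in order, stopping if level zero is reached. The undershoot at $\sigma_j$ is the number of ticks among the unrevealed coins. Given any finite value of $\sigma_j$, it therefore has mean at most $M$ and vanishes with probability at least $\rho$. If $\Delta>0$, Wald's identity gives $\Delta\kappa\le\Delta\mathbb E\sigma_1\le1+M$. Also, for $j\ge0$,

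$$\phi(j+1)-\phi(j)\ge\rho\kappa\,\mathbb E\gamma^{\sigma_j}=\rho\kappa\,(1-\phi(j)/\beta).$$

So either $\phi(d)\ge\beta/2$ or $\phi(d)\ge\rho d\kappa/2$.

(c) Let $f(j)=d^2-((d-j)^+)^2$, which is nonpositive for $j\le0$. By (5), $f(j)-\gamma\mathbb Ef(j+\zeta)\le d^2(1/\beta+r(d))$ for $j\ge1$. Telescoping along the walk from $d$ gives $d^2\le\phi(d)\,d^2(1/\beta+r(d))$.

(d) By (3) and the Lipschitz property, $\hat\phi(j)-\gamma\mathbb E\hat\phi(j+\zeta)\le1+\hat\kappa\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1$ for $j\ge1$. Telescope along the true walk from $1$. ∎

### B. The marginal cost of a job

Let $D_j(s)=V(s+e_j)-V(s)$, for $j=0$ or $j$ an idle server. Let $w_i=1/(1-\gamma+\gamma\mu_i)$ be the discounted service time of server $i$. Using the same coins in both states,

$$\begin{aligned}Q(y+e_0)-Q(y)&=1+\gamma\mathbb ED_0(y'),\\ Q(y+e_i)-Q(y)&=1+\gamma(1-\mu_i)\mathbb ED_i(y').\end{aligned} \tag{6}$$

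**Lemma 4.2.** *The following hold at every load.*

*(a) $\phi(x+1-G)\le D_0(s)\le\beta$ and $\max\{D_0(s),w_i\}\le D_i(s)\le\beta$.*

*(b) Let $y$ be optimal at $s$. Then $D_0(s)\le D_0(y)$. Moreover, $D_i(s)\le D_0(y)$ if $i\in b(y)\setminus b(s)$, and $D_i(s)\le D_i(y)$ if $i\notin b(y)$.*

*(c) If $y$ is settled, then $D_0(y)$ and $D_i(y)$ are at most the respective right sides of (6).*

*Proof.* In the three cases of (b), use $y+e_0\in Y(s+e_0)$, $y+e_0\in Y(s+e_i)$ and $y+e_i\in Y(s+e_i)$. Part (c) follows from $V\le Q$. The inequality $D_0\le D_i$ follows from $Y(s+e_i)\subseteq Y(s+e_0)$.

We prove $\phi(x+1-G)\le D_j\le\beta$ by induction along value iteration. Start at $F_G$, which satisfies these bounds. The inclusions above and (6) preserve the upper bound, since $1+\gamma\beta=\beta$.

For the lower bound it suffices to treat $j=0$. Let $y$ be a minimizer at $s+e_0$, and let $x=x(s)$. If $x\ge G$, then $y$ has a waiting job, so $y-e_0\in Y(s)$. By (6) and (3), the new difference is at least $1+\gamma\mathbb E\phi(x+1-G+\zeta)=\phi(x+1-G)$. If $x<G$, removing a waiting or newly assigned job from $y$ gives an element of $Y(s)$, so the new difference is nonnegative.

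Finally, every element of $Y(s+e_i)$ is $y+e_i$ for some $y\in Y(s)$. Hence $\inf D_i\ge1+\gamma(1-\mu_i)\inf D_i$, which gives $D_i\ge w_i$. ∎

Let $W=V-F_G$. By (2), (3) and Lemma 4.2(a), $W$ is nonnegative and does not decrease when a job is added or assigned. Define

$$K_j=\sup_s\,[W(s+e_j)-W(s)]=\sup_s\,[D_j(s)-\phi(x+1-G)]\in[0,\beta].$$

The next lemma limits the congestion at which a server can be left idle.

**Lemma 4.3.** *Let $M\le3\lambda$. If server $i$ is idle in a settled state with at least $G+2d$ jobs, then $\rho\mu_i\phi(d)\le K_i\,r(d)$.*

*Proof.* On states with $q\ge1$ and $i\notin b$, let

$$\psi(s)=V(s-e_0+e_i)-V(s)=(D_i-D_0)(s-e_0)\in[0,K_i].$$

Consider such a state $y$ that is settled and has $x\ge G+d$. With probability at least $\rho$ no job leaves, and then $D_0(y'-e_0)\ge\phi(d)$. Thus (6) gives

$$\psi(y)\le\gamma\mathbb E\big[(1-\mu_i)\psi(y')-\mu_iD_0(y'-e_0)\big]\le\gamma\big(\mathbb E\psi(y')-\rho\mu_i\phi(d)\big).$$

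Let $h(x)=K_i((G+2d-x)^+)^2/d^2$ and $Z=\sup(\psi-h)^+$. Since $h$ is nonincreasing, (5) gives $\mathbb Eh(x(y'))\le h(x)+K_ir(d)$. If the conclusion fails, every such $y$ therefore satisfies

$$\psi(y)<\gamma(h(x)+Z). \tag{7}$$

Now take any $s$ in the domain of $\psi$. If $x\le G+d$, then $\psi(s)\le K_i\le h(x)$. Otherwise, let $y$ be optimal at $s$. If $i\in b(y)$, then $y\in Y(s-e_0+e_i)$ and $\psi(s)=0$. If $i\notin b(y)$, then $y$ has a waiting job and $\psi(s)\le\psi(y)$, so (7) applies.

Hence $Z\le\gamma Z$, so $Z=0$. At the state in the statement $h$ vanishes, and (7) gives $\psi<0$, a contradiction. ∎

Let $T_i$ be the largest number of jobs in a settled state with server $i$ idle. For $M\le3\lambda$ it is finite, because $r(d)\to0$. Put

$$m_i=\max\{w_i,\phi(T_i+1)\},\qquad d_i=\lceil(T_i+1)/4\rceil.$$

If $T_i\ge20G$, then $d_i>G$ and $G+2d_i\le T_i$. In that case, subadditivity and Lemma 4.3 give

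$$\phi(T_i+1)\le4\phi(d_i),\qquad \mu_i\phi(d_i)\le CK_i\,r(d_i). \tag{8}$$

For a set $\mathcal F$ of servers, let $K(\mathcal F)$ be the supremum of $W(y+e_0)-W(y)$ over settled $y$ with $\mathcal F\subseteq b(y)$.

**Lemma 4.4.** *Let $M\le3\lambda$ and $\mathcal F\ne\emptyset$. Then $K_j\le K(\mathcal F)+\max_{i\in\mathcal F}m_i$ for all $j\in\mathcal F\cup\{0\}$. In particular, $K_i\le K_0+m_i$.*

*Proof.* Let $T=\max_{i\in\mathcal F}T_i$, and let $y$ be optimal at $s$. If $\mathcal F\subseteq b(y)$, as must happen when $x>T$, Lemma 4.2(b) gives

$$D_j(s)\le D_0(y)\le K(\mathcal F)+\phi(x+1-G).$$

Let $Z$ be the largest of the finitely many values $D_j(s)$ with $x\le T+1$ and $j\in\mathcal F\cup\{0\}$. If the display applies at a maximizer, then $Z\le K(\mathcal F)+\phi(T+1)$. Otherwise $x\le T$, and Lemma 4.2 gives $Z\le D_i(y)\le1+\gamma(1-\mu_i)Z$ for some $i\in\mathcal F\setminus b(y)$. Then $Z\le w_i$. ∎

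We come to the main estimate.

**Lemma 4.5.** *If $M\le3\lambda$, then $K_0\le CG\kappa$. That is, at every state,*

$$\phi(x+1-G)\le D_0(s)\le\phi(x+1-G)+CG\kappa.$$

*Proof.* We may suppose $K_0\ge AG\kappa$, where the absolute constant $A\ge40$ is fixed in Step 3. No constant $C$ below depends on $A$.

Let $\mathcal F=\{i:m_i\le K_0/2\}$. Lemma 4.4, or Lemma 4.2(b) if $\mathcal F$ is empty, gives $K_0\le2K(\mathcal F)$. It therefore suffices to bound $W(y+e_0)-W(y)$ for a settled $y=(q,b)$ with $\mathcal F\subseteq b$. Every server $i\notin b$ satisfies

$$q\le T_i,\qquad m_i>AG\kappa/2,\qquad K_i\le3m_i. \tag{9}$$

*Step 1: an excursion that removes the extra job.* Start from $y+e_0$ and keep the servers in $b$ busy. Give each other server an additional job after its first tick, and keep it busy from then on. Thus each server wastes at most one tick. Formally, let $j_0=1$, $b_0=b$, and

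$$j_{t+1}=j_t+\xi_{0,t}-\sum_{i\in b_t}\xi_{i,t},\qquad b_{t+1}=b_t\cup\{i\ge1:\xi_{i,t}=1\},\qquad y_t=(q+j_t^+,b_t).$$

Let $\sigma$ be the first $t$ with $j_t\le0$. For $i\notin b$, let $\tau_i$ be the first $t$ with $\xi_{i,t}=1$. Define

$$\kappa'=\mathbb E\sum_{t<\sigma}\gamma^t,\qquad p_i=\mathbb E[\gamma^{\tau_i+1};\tau_i<\sigma]=\gamma\mu_i\,\mathbb E\sum_{t<\sigma}\gamma^t\mathbf 1\{t\le\tau_i\}.$$

The increments of $j_t$ dominate $\zeta_t$. So from height $j$, the expected discounted time remaining before $\sigma$ is at least $\phi(j)$. For every stopping time $\tau$, it follows that

$$\mathbb E[\gamma^\tau\phi(j_\tau);\tau<\sigma]\le\kappa'. \tag{10}$$

This also holds for $\tau=\tau_i$. The event $\{\tau_i=t\}$ depends only on the past and on $\xi_{i,t}$, and on that event $\xi_{i,t}$ does not enter $j_{t+1}$.

For $t<\sigma$, the state $y_{t+1}$ is obtained from the true successor $y_t'$ by adding and assigning jobs. Hence $W(y_t')\le W(y_{t+1})$. If $i\notin b_t$, then $x(y_t)+1-G\le q+j_t\le T_i+j_t$. Using $V\le Q$, subadditivity, and (4) with $R=G$, we get

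$$W(y_t)\le G+\gamma\sum_{i\notin b_t}\mu_i\big(m_i+\phi(j_t)\big)+\gamma\mathbb E[W(y_{t+1})\mid y_t].$$

At the end of the excursion, $W(y_\sigma)\le W(y)+\sum_{i\notin b}K_i\mathbf 1\{\tau_i<\sigma\}$. Telescoping, and using $W(y)\ge0$, (9) and (10), yields

$$W(y+e_0)-W(y)\le2G\kappa'+4\sum_{i\notin b}p_im_i. \tag{11}$$

*Step 2: $p_im_i\le C\kappa'$ for each $i\notin b$.* We have $p_i\le\gamma\mu_i\kappa'$, which settles the case $m_i=w_i$.

Otherwise $m_i=\phi(T_i+1)\le\kappa(T_i+1)$, so (9) gives $T_i\ge20G$. Write $d=d_i$. By (8) and (9), $m_i\le4\phi(d)$ and $\mu_i\le Cr(d)$. It remains to show $p_i\phi(d)\le C\kappa'$.

Suppose first that $2d\Delta^++(1-\gamma)d^2\ge\lambda\rho/4$. Then $r(d)\le C(\Delta^+/d+1-\gamma)$. Lemma 4.1(b) gives $\mu_i\phi(d)\le C(\Delta^+\kappa+1)\le C$, and the claim follows from $p_i\le\mu_i\kappa'$.

In the remaining case, $\mu_i\le C\lambda/d^2$. Let $\sigma'$ be the exit time of $j_t$ from $(0,d)$, and let $a=\mathbb E[\gamma^{\sigma'};j_{\sigma'}=d]$. For $j\ge0$, we have $((j+\zeta)^+)^2\ge j^2+2j\zeta+\mathbf 1\{\zeta=1\}$. So, before $\sigma'$,

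$$\gamma\mathbb E[(j_{t+1}^+)^2\mid y_t]-j_t^2\ge\gamma\lambda\rho-2d\Delta^+-(1-\gamma)d^2\ge\lambda\rho/4.$$

Telescoping gives $\mathbb E\sum_{t<\sigma'}\gamma^t\le4ad^2/(\lambda\rho)$. Therefore

$$p_i\le a+\mu_i\,\mathbb E\sum_{t<\sigma'}\gamma^t\le Ca,$$

and $a\phi(d)\le\kappa'$ by (10).

*Step 3: $\kappa'\le2\kappa$.* By (3) and the Lipschitz property, for $t<\sigma$,

$$\gamma\mathbb E[\phi(j_{t+1})\mid y_t]\le\phi(j_t)-1+\gamma\kappa\sum_{i\notin b_t}\mu_i.$$

Telescoping, followed by Step 2 and (9), gives

$$\kappa'\le\kappa\Big(1+\sum_{i\notin b}p_i\Big)\le\kappa+\frac CA\kappa'.$$

Since $\kappa'\le\beta<\infty$, a large enough $A$ gives $\kappa'\le2\kappa$. Substituting this and Step 2 into (11) completes the proof. ∎

**Lemma 4.6.** *If $M\le3\lambda$, then every server $i$ satisfies*

$$T_i\le C\max\big\{G,\ \sqrt{\lambda/\mu_i},\ \Delta^+/\mu_i\big\}.$$

*Consequently, $\mu_iT_i\le C(G\mu_i+\lambda)$ and $\mu_iK_i\le C\kappa(G\mu_i+\lambda)$.*

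*Proof.* We may assume $T_i\ge20G$. It suffices to show $\mu_i\le Cr(d)$ for $d=d_i$, so suppose $\mu_i>r(d)$. Lemma 4.1(c) gives $w_i\le2\phi(d)$. Lemmas 4.5 and 4.1(b) give $K_0\le C\min\{\beta,G\kappa\}\le C\phi(d)$. Thus $K_i\le K_0+m_i\le C\phi(d)$, and (8) proves the first claim.

The second claim uses $\mu_i,\Delta\le3\lambda$. For the third, use $K_i\le K_0+\kappa(T_i+1)+w_i$. Here $\mu_iw_i\le C\lambda\kappa$, because Lemma 4.1(c) gives $1/\kappa\le1/\beta+C\lambda$, while $w_i\le\min\{\beta,2/\mu_i\}$. ∎

At light load a cruder bound is enough.

**Lemma 4.7.** *If $M\ge3\lambda/2$, then $D_0(s)\le h(x)$ and $D_i(s)\le h(x)+5/\mu_i$, where $h(x)=(2x+10G)/\Delta$.*

*Proof.* Let $\mathcal F=\{i\ge1:\mu_i\ge\Delta/(2G)\}$. We always have $Ph(y)\le h(x)+4$. If $\mathcal F\subseteq b(y)$, then $Ph(y)\le h(x)-1$.

Let $Z$ be the supremum of $(D_j-h)^+$ over all states and $j\in\mathcal F\cup\{0\}$. Let $y$ be optimal at $s$, and apply Lemma 4.2. If $\mathcal F\subseteq b(y)$, then $D_j(s)\le D_0(y)\le h(x)+\gamma Z$. Otherwise, for some $i\in\mathcal F\setminus b(y)$,

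$$D_j(s)\le D_i(y)\le1+(1-\mu_i)(h(x)+4)+\gamma Z\le h(x)+\gamma Z,$$

because $\mu_ih(x)\ge5$. So $Z=0$.

For an arbitrary server $i$, Lemma 4.2 now shows that $Z_i=\sup(D_i-h)^+$ satisfies $Z_i\le5+(1-\mu_i)Z_i$. ∎

### C. Planning over the learned model

The following theorem is deterministic, so it applies to any estimator.

**Theorem 4.8.** *Suppose $\boldsymbol\mu$ and $\hat{\boldsymbol\mu}$ satisfy Assumption 3.1. There are absolute constants $c_0,C_0>0$ such that, if $\mathcal E\le c_0$, then*

$$V^{\hat\pi}(s)\le(1+C_0\mathcal E)\,V(s)\qquad\text{for every state }s.$$

*Proof.* Fix $s_0$, let $\pi^*$ be optimal, and write $J^*=J^{\pi^*}$. Take $c_0\le0.1$, so that every $\eta_i\le0.1$. Let $f=(P-\hat P)\hat V$, and apply (1) with $F=\hat V$. The term $\hat Q(y)-\hat V(s)$ is nonnegative and vanishes under $\hat\pi$. Hence

$$J^{\hat\pi}-J^*\le\gamma\big(\langle f(y)\rangle_{\hat\pi}-\langle f(y)\rangle_{\pi^*}\big). \tag{12}$$

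Changing the law of one coin at a time gives

$$f(y)=(\lambda-\hat\lambda)\bar D_0-\sum_{i\in b(y)}(\mu_i-\hat\mu_i)\bar D_i, \tag{13}$$

where $\bar D_j$ is an average of $\hat D_j$ over states with between $x-G$ and $x$ jobs.

*Case 1: $M>2\lambda$.* Lemma 4.7 applies to the learned model, with $\hat\Delta\ge M/4$. Together with $\hat D_0\le\beta$, and $x\ge1$ whenever a server is busy, it gives

$$\lambda\bar D_0\le Cx+CG\lambda\min\{\beta,1/M\},\qquad \mu_i\bar D_i\le Cx(1+G\mu_i/M).$$

Every policy satisfies $\mathbb Ex_{t+1}\ge(1-M)\mathbb Ex_t+\lambda$. Hence $J^*\ge\gamma\lambda/(1-\gamma+\gamma M)\ge c\lambda\min\{\beta,1/M\}$. It follows that $|f|\le C\mathcal E(x+J^*)$, and (12) gives $J^{\hat\pi}-J^*\le C\mathcal E(J^{\hat\pi}+J^*)$. This proves the claim for small $c_0$.

*Case 2: $M\le2\lambda$.* Lemmas 4.1–4.6 apply to both models. By (2) and Lemma 4.1(a), $J^*\ge c\lambda\kappa$. So it suffices to prove

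$$J^{\hat\pi}-J^*\le C\lambda\kappa\,\mathcal E. \tag{14}$$

Let $u=\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1$, so that $Gu\le2\lambda\mathcal E$. Let $\Gamma^\pi=\langle x-X\rangle_\pi\ge0$ be the excess over the true pooled queue started at $x(s_0)$. We first show

$$\Gamma^{\hat\pi}\le CG(1+\kappa u). \tag{15}$$

By Lemma 4.6, $\hat T_i\le C_1\max\{G,\sqrt{\lambda/\mu_i},\hat\Delta^+/\mu_i\}$ for an absolute constant $C_1$. The policy $\hat\pi$ leaves server $i$ idle only when $x\le\hat T_i$. So (1) and (4), with $R=\lceil C_1G\rceil+1$, give

$$\Gamma^{\hat\pi}\le R+\sum_{i:\hat T_i\ge R}\mu_i\kappa\hat T_i\,\big\langle\mathbf 1\{x\le\hat T_i\}\big\rangle_{\hat\pi}.$$

If $\hat T_i\le C_1\sqrt{\lambda/\mu_i}$, the summand is at most $C$ by Lemma 4.1(a). Otherwise it is at most $C_1\kappa\hat\Delta^+\le C_1\kappa(\Delta^++u)\le C(1+\kappa u)$. This proves (15).

If $\kappa u\ge1/2$, then $J^{\hat\pi}-J^*\le\Gamma^{\hat\pi}\le CG\kappa u$, and (14) follows.

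Now let $\kappa u<1/2$. Then $\Gamma^{\pi^*}\le\Gamma^{\hat\pi}\le CG$, and $\hat\kappa\le2\kappa$ by Lemma 4.1(d). In (13) we have $|\bar D_j-\hat\phi(x)|\le2G\hat\kappa+\hat K_j$. If $y$ is settled in either model, Lemma 4.6 gives $\mu_ix\le C(G\mu_i+\lambda)$ for each idle server $i$. For such $y$, Lemmas 4.5 and 4.6 therefore give

$$\big|f(y)-(\hat\Delta-\Delta)\hat\phi(x)\big|\le\sum_{j=0}^G\eta_j\mu_j(2G\hat\kappa+\hat K_j)+\hat\kappa\sum_{i\notin b(y)}\eta_i\mu_ix\le C\lambda\kappa\,\mathcal E.$$

The term $(\hat\Delta-\Delta)\hat\phi(x)$ can be large, but it nearly cancels in (12). The law of $X$ is the same under both policies, and each satisfies

$$0\le\langle\hat\phi(x)-\hat\phi(X)\rangle_\pi\le\hat\kappa\,\Gamma^\pi\le CG\kappa.$$

Since $|\hat\Delta-\Delta|\le u$, (12) gives $J^{\hat\pi}-J^*\le C\lambda\kappa\mathcal E+CG\kappa u$. This is (14). ∎

**Remark 4.9.** If all rates have relative error at most $\eta\le c/G$, the relative loss is $O(G\eta)$. This holds even when the learned queue is stable and the true queue is not. In heavy traffic, the dominant part of the value error is common to the two policies and does not affect their comparison.

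**Corollary 4.10.** *For $\epsilon,\delta\in(0,1)$, the policy $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$ whenever*

$$n\ge C\,\frac{G^2}{\epsilon^2}\log\frac2\delta.$$

*Proof.* The Chernoff bound for sums of geometric variables gives $\mathbb P(\eta_i>t)\le2e^{-cnt^2}$ for $0<t<1$, uniformly in $\mu_i$. Clipping at $0.9$ only reduces $\eta_i$. So $\min\{\eta_i,1\}$ has sub-Gaussian norm at most $C/\sqrt n$.

Define $\mathcal E'$ like $\mathcal E$, with these truncated variables. By the triangle inequality for that norm, $\mathcal E'\le CG\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. All weights are at least one, so $\mathcal E'<1$ implies $\mathcal E'=\mathcal E$. Apply Theorem 4.8. ∎

## V. AN EXAMPLE THAT ATTAINS THE BOUND

We now construct two queues that are hard to distinguish. The slow servers should be used in one and avoided in the other. Let $G\ge2$, let $\ell\ge C_2G$ be an integer, and set

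$$\beta=\ell^2,\qquad\mu_1=\tfrac12,\qquad\mu_2=\dots=\mu_G=\frac{260}{\ell^2},\qquad\lambda_+=M,\qquad\lambda_-=M-\frac\alpha\ell.$$

We choose the absolute constant $\alpha$ large, and then $C_2$ large. In particular, $\lambda_\pm\in[0.4,0.6]$ and $\ell\ge64G$. The initial state is $s_0=(10\ell,\emptyset)$.

Under $\lambda_+$, we have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1$. The pooled queue from zero thus has $\mathbb EX_t^2\le t$, so $U_-(0)\le U_+(0)\le\ell\beta$. By (2),

$$V_\pm(s_0)\le12\ell\beta. \tag{16}$$

**Lemma 5.1.** *There is $c_1\in(0,1]$ such that no policy, even a randomized and history-dependent one, satisfies $V^\pi(s_0)\le V(s_0)+c_1G\beta$ under both arrival rates.*

*Proof.* Suppose the inequality holds under $\lambda_+$. By (1) with $F=F_0$, and by (2),

$$\mathbb E_+\sum_t\gamma^{t+1}\big[U(x_{t+1})-U(x_{t+1}-I_t)\big]=V^\pi(s_0)-U(10\ell)\le2G\beta.$$

Let $N$ count the wasted ticks at steps $t<\beta$ with $x_t\ge6\ell$. Each contributes at least $\gamma^\beta\phi(\ell)\ge\beta/8$ to the sum, by (3) and Lemma 4.1(c). Thus $\mathbb E_+N\le16G$. Consider three events concerning the first $\beta$ steps.

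- We have $N\le64G$. By Markov's inequality, this has probability at least $3/4$.
- All partial sums of $\zeta_t$ lie in $[-4\ell,4\ell]$. By Kolmogorov's inequality, this has probability at least $15/16$.
- The slow servers tick at least $65G$ times. Their mean count is $260(G-1)\ge130G$, so by Chebyshev's inequality this has probability at least $64/65$.

On the intersection, $x_t\ge6\ell$ throughout, so $N$ counts every wasted tick. Hence $x_t\le14\ell+64G\le15\ell$, and the slow servers complete at least $G$ jobs.

Let $\mathcal B$ be the event that, during these steps, $x_t\le15\ell$ and at least $G$ jobs are assigned to slow servers. We have shown $\mathbb P_+(\mathcal B)\ge1/2$. Under $\lambda_-$, the likelihood ratio of the first $\beta$ steps has second moment

$$\Big(1+\frac{\alpha^2}{\ell^2\lambda_-(1-\lambda_-)}\Big)^{\ell^2}\le e^{5\alpha^2}.$$

By the Cauchy–Schwarz inequality, $\mathbb P_-(\mathcal B)\ge e^{-5\alpha^2}/4$.

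Under $\lambda_-$, Lemmas 4.5 and 4.1(b) give $D_0(s)\le C\ell\kappa\le C\beta/\alpha$ whenever $x\le15\ell$. The slow servers have discounted service time $w\ge\beta/261$. Choose $\alpha$ so that $D_0(s)\le w/2$ on these states.

Suppose an action $y$ at such a state assigns $k$ jobs to slow servers. Deleting those jobs gives an element of $Y(s-ke_0)$. By (6) and Lemma 4.2(a),

$$Q(y)\ge V(s-ke_0)+kw\ge V(s)+kw/2.$$

Now (1) with $F=V$ gives $V^\pi(s_0)-V(s_0)\ge\mathbb P_-(\mathcal B)\,Gw/8$. This exceeds $c_1G\beta$ for a small absolute constant $c_1$. ∎

**Theorem 5.2.** *For every $G\ge2$, $0<\epsilon\le c$ and $0<\delta\le1/8$, there are a discount factor and service rates with the following property. Suppose a learner knows them, observes $n$ interarrival times, and returns an $\epsilon$-optimal policy with probability at least $1-\delta$ for every $\lambda\in[0.4,0.6]$. Then*

$$n\ge c\,\frac{G^2}{\epsilon^2}\log\frac1\delta.$$

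*Proof.* Take $\ell=\lfloor c_1G/(12\epsilon)\rfloor$, which is at least $C_2G$ for small $\epsilon$. By (16) and Lemma 5.1, no policy is $\epsilon$-optimal under both arrival rates. The learner therefore yields a test between them with both error probabilities at most $\delta$.

The Kullback–Leibler divergence between the two sample laws is

$$\mathrm{KL}=\frac n{\lambda_+}\,\mathrm{KL}\big(\mathrm{Bern}(\lambda_+)\,\|\,\mathrm{Bern}(\lambda_-)\big)\le\frac{Cn}{\ell^2}.$$

By the Bretagnolle–Huber inequality [15, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $n\ge c\ell^2\log(1/(4\delta))$. ∎

**Remark 5.3.** The same pair separates value estimation from control. At the empty state, (2) and Lemma 4.1 give

$$(1-\gamma)V_+\ge c\,\phi_+(\ell)/\ell\ge c\ell,\qquad(1-\gamma)V_-\le G+C\ell/\alpha.$$

For large $\alpha$ and $C_2$, these values differ by a factor greater than four. By the testing bound above, estimating the optimal cost within a factor of two needs $n=\Omega(\ell^2)=\Omega(\beta)$. This diverges as $\gamma\to1$ with $G$ fixed, while the sample size in Corollary 4.10 does not change.

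## VI. CONCLUSION

For the heterogeneous-server queue, structural knowledge removes the horizon and the load from the sample complexity of control. Planning over the learned model needs $O(G^2\epsilon^{-2}\log(1/\delta))$ events per parameter, which is optimal in the worst case over discount factors and rates. An analysis that first requires an accurate value function cannot give this bound.

The result has three limitations. First, the buffer is unlimited. With the finite buffer of [1], blocked jobs leave at no cost, which changes the control problem, and we have not treated that case. Second, samples are counted in arrivals and completions, so collecting them from server $i$ takes about $n/\mu_i$ busy steps. Third, the result is statistical. The constants are not optimized, and we do not address the cost of solving the learned model.
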